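# Reduced-rank Envelope Vector Autoregressive Models with Omitted Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope models for vector autoregressions (VARs) are stated for a fixed list of series, although in practice the list is selected from a larger system. We ask what a reduced-rank envelope VAR with rank $d$ and envelope dimension $u$ implies for $q\ge u$ of its series when the other $k$ are never observed. For almost every parameter value, one omitted series destroys the envelope. Conversely, every rank-$d$ VAR acquires an envelope of dimension $d$ when $d$ suitable series are added. We settle all the intermediate cases: a stationary process can be completed by $k$ series to a system with envelope dimension at most $u$ if and only if its $j$th Krylov space has dimension at most $u+(j-1)k$ for every $j$.

For $k<d$, almost every parameter value and unrestricted lag order, we find the exact condition on $(d,u,k,q)$ under which the forecasts of the omitted series are identified up to a nonsingular linear map. Suppose that this condition holds, the dimensions are fixed, and the errors are i.i.d. with finite fourth moments and independent material and immaterial parts. Then the likelihood ratio statistic against the reduced-rank VAR is asymptotically chi-squared with $d(q-u)-k(q-k)$ degrees of freedom, although the observed series need not follow a VAR. When this number is positive, the constrained estimator has strictly smaller asymptotic forecast risk than the reduced-rank estimator. Under a slightly stronger condition on the dimensions, BIC recovers both $u$ and the number of omitted series.

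## 1 Introduction

Macroeconomic and financial databases contain far more series than enter any one vector autoregressive (VAR) model. The analyst selects some of them, and then restricts the coefficients to keep the number of parameters manageable. For $y_t\in\mathbb R^q$, the centered VAR($p$) model is

$$y_t=\beta x_t+\varepsilon_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad \operatorname{var}(\varepsilon_t)=\Sigma. \tag{1}$$

The reduced-rank VAR (RRVAR) model assumes that $\beta$ has rank $d<q$ (Velu et al., 1986; Anderson, 2002). The envelope model assumes that the columns of $\beta$ lie in a $u$-dimensional reducing subspace of $\Sigma$ (Cook et al., 2010; Wang and Ding, 2018). Cook et al. (2015) combined the two restrictions in regression. Samadi and Herath (2023) developed the combination for time series as the reduced-rank envelope VAR (REVAR) model, and fitted it to several subsets of one macroeconomic database.

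A rank bound passes from a system to every subset of its series. It is natural to ask whether the envelope does too, and if it does not, what takes its place. To our knowledge this question has not been studied. Su et al. (2016) showed that responses with zero coefficients can still improve envelope estimation. Ma et al. (2021) treated entries missing at random, and Cook and Su (2013) treated changes of scale. In these works every response is observed at least some of the time. For VAR models, the autoregressive moving average form of a subvector was studied by Zellner and Palm (1974) and, under reduced rank, by Cubadda et al. (2009). Geiger et al. (2015) identified transition coefficients in the presence of hidden series by using non-Gaussianity or restrictions on causal direction. None of these time series results involves an envelope.

We show that the answer depends on how the number $k$ of omitted series compares with the rank $d$. If $k\ge d$, no restriction on the envelope of the observed series remains. If $k<d$, an explicit set of rank conditions remains. When enough series are observed, these conditions can be tested, improve estimation, and reveal the number of omitted series and their forecasts up to a linear map.

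Several of our tools come from elsewhere. The Krylov description of an envelope appears in Cook et al. (2013), and the notion of defect in Androulakis et al. (2009). Our linear algebra rests on the canonical form of Brunovský (1970). It is close to work on controllability subspaces (Warren and Eckberg, 1975) and on completions of general matrix pairs (Baragaña and Zaballa, 1990; Loiseau et al., 1998). Our completions must also be covariance matrices of a time series, and for this we use a special case of the decomposition of Agler et al. (1988). The idea that hidden variables leave a low-rank term is familiar from graphical models (Chandrasekaran et al., 2012).

The following notation is used. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. The column space of $A$ is $\operatorname{span}(A)$, and avar denotes an asymptotic covariance matrix. The map $\pi:\mathbb R^{q+k}\to\mathbb R^q$ keeps the first $q$ coordinates. A *process* is a zero-mean, weakly stationary series whose one-step linear prediction error has a positive definite covariance matrix $\Sigma_\infty$. All limits are taken as the sample size $T\to\infty$ with the dimensions fixed.

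Section 2 characterizes the margins of REVAR models and studies identification. Section 3 describes estimation, and Section 4 gives the asymptotic properties. Section 5 treats the selection of $u$ and $k$. Section 6 evaluates the conditions for three published specifications, and Section 7 concludes. The proofs are in the Supplementary Materials.

## 2 Reduced-rank Envelope Vector Autoregression with Omitted Series

### 2.1 Reduced-rank Envelope VAR Model

A subvector of a VAR need not be a VAR, so we define the rank and the envelope without reference to a lag order. Write $\Gamma_0=\operatorname{var}(y_t)$.

**Definition 2.1.** The *predictable space* $\mathcal B=\mathcal B(y)$ of a process is the sum of the column spaces of $\operatorname{cov}(y_t,y_{t-h})$, $h\ge1$. Its dimension is the *rank* of $y$. The *envelope* $\mathcal E(y)$ is the smallest $\Gamma_0$-invariant subspace that contains $\mathcal B$.

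The one-step predictor of $y_t$ has covariance matrix $\Gamma_0-\Sigma_\infty$, whose column space is $\mathcal B$. Hence

$$Q_{\mathcal S}\Gamma_0=Q_{\mathcal S}\Sigma_\infty\quad\text{whenever }\mathcal S\supseteq\mathcal B. \tag{2}$$

The same holds with $\Sigma_\infty$ replaced by the error covariance of a regression on finitely many lags. For model (1), $\mathcal B=\operatorname{span}(\beta)$, so Definition 2.1 gives the usual envelope. The REVAR model is

$$\beta=\Phi\nu B,\qquad \Sigma=\Phi\Omega\Phi'+\Phi_0\Omega_0\Phi_0', \tag{3}$$

where $(\Phi,\Phi_0)$ is orthogonal, $\Phi$ has $u$ columns, $\nu$ is $u\times d$, and $\Omega,\Omega_0$ are positive definite.

### 2.2 Marginal REVAR Model

**Definition 2.2.** A *$k$-extension* of $y$ is a process $w_t=(y_t',z_t')'$ with $z_t\in\mathbb R^k$. The *defect* of a subspace $\mathcal S$ is
$$\dim(\mathcal S+\Gamma_0\mathcal S)-\dim\mathcal S=\operatorname{rank}(Q_{\mathcal S}\Gamma_0P_{\mathcal S}).$$

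Define the Krylov spaces and their dimensions by
$$\mathcal K_1=\mathcal B,\qquad \mathcal K_{j+1}=\mathcal K_j+\Gamma_0\mathcal K_j,\qquad n_j=\dim\mathcal K_j,\qquad n_0=0.$$
These spaces increase to $\mathcal E(y)$. If $y$ has rank $d$, the numbers
$$\kappa_i=\#\{j\ge1:n_j-n_{j-1}\ge i\},\qquad i=1,\dots,d,$$
are the controllability indices of $(\Gamma_0,\mathcal B)$. They are nonincreasing and sum to $\dim\mathcal E(y)$. By (2), all of these quantities may be computed from an error covariance matrix in place of $\Gamma_0$.

**Proposition 1.** *Let $y$ be a process of rank $d\ge1$, and let $k\ge0$. The following statements are equivalent.*

*(i) $y$ has a $k$-extension whose envelope has dimension at most $u$.*

*(ii) Some subspace $\mathcal S\supseteq\mathcal B$ has dimension at most $u$ and defect at most $k$.*

*(iii) $n_j\le u+(j-1)k$ for all $j\ge1$.*

*The extension can be chosen to have rank $d$, to be a VAR($p$) if $y$ is one, and to be Gaussian if $y$ is. The smallest possible $u$ is*

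$$u_k=\begin{cases}k+\kappa_{k+1}+\dots+\kappa_d,&k<d,\\ d,&k\ge d.\end{cases} \tag{4}$$

Thus the $i$th added series can reduce the envelope dimension by exactly $\kappa_i-1$. In particular, every RRVAR is a margin of an envelope VAR with $u=d$ and $d$ additional series.

We next describe a typical margin. "Almost every" refers to Haar measure for $(\Phi,\Phi_0)$ and Lebesgue measure for the other parameters in (3), restricted to the stationary region. For $1\le k<d$, put

$$a=\frac{u-k}{d-k},\qquad b=\frac{q-u+k}{k}. \tag{5}$$

**Proposition 2.** *Let $k\ge1$ and $1\le d\le u\le q$.*

*(a) Let $y$ consist of the first $q$ series of a stationary REVAR with $q+k$ series, any given lag order, and dimensions $(d,u)$. For almost every parameter value, $\operatorname{cov}(y_t,y_{t-1})$ has rank $d$ and*

$$n_j=\min\{jd,\ u+(j-1)k,\ q\},\qquad j\ge1. \tag{6}$$

*In particular, $\mathcal E(y)=\mathbb R^q$.*

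*(b) Condition (iii) excludes some process of rank $d$ if and only if $k<d$ and an integer lies strictly between $a$ and $b$.*

We call a margin *generic* if it has the properties in part (a). For a generic margin, every REVAR model with envelope dimension less than $q$ is misspecified, and the one with dimension $q$ is just the RRVAR model. The structure that remains is (iii). For example, let $d=u=2$, $k=1$, $q\ge4$, and let $A$ be a basis matrix of $\mathcal B$. Then (iii) says that the $q\times4$ matrix $(A,\Gamma_0A)$ has rank at most three.

### 2.3 Identification of the Omitted Series

Let $1\le k<d$. We call a rank-$d$ process *regular* for $(u,k)$ if (iii) holds, with equality at two consecutive values $j$ and $j+1$.

**Proposition 3.** *(a) If $y$ is regular, the subspace in (ii) is unique. It has dimension $u$ and defect $k$, and it equals*

$$\mathcal S=\{s:\Gamma_0^{\,l}s\in\mathcal K_j\text{ for }0\le l<j\}. \tag{7}$$

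*Let $\mathcal S_0=\{s\in\mathcal S:\Gamma_0s\in\mathcal S\}$, and let the $q\times k$ matrix $R$ be an orthonormal basis of $\mathcal S\cap\mathcal S_0^\perp$. Then $R'\mathcal B=\mathbb R^k$. For every $k$-extension with envelope dimension at most $u$, there is a nonsingular matrix $C$ such that*

$$z_t-CR'y_t\ \text{ is uncorrelated with }w_{t-1},w_{t-2},\dots \tag{8}$$

*Every nonsingular $C$ occurs.*

*(b) A generic margin is regular if and only if $[a,b]$ contains at least two integers. Otherwise it has two $k$-extensions, each with envelope dimension at most $u$, whose predictors of $z_t$ from the past of $y$ span different spaces of random variables.*

By (8), the linear forecast of the omitted series at any horizon is $C$ times the forecast of the observable index $R'y_t$. When $k=1$, a series that is never recorded can therefore be forecast up to a nonzero scale factor. Part (b) shows that the condition on the dimensions is sharp when the lag order of the extension is unrestricted.

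## 3 Estimation

### 3.1 Parameterization

Fix $p\ge1$. From now on, $\beta x_t$ is the best linear predictor of $y_t$ from $x_t$. Its error is $e_t$, with $\Sigma=\operatorname{var}(e_t)$, and $\Gamma_{(p)}=\operatorname{var}(x_t)$. We do not assume that $e_t$ is white noise.

Let $h=(\beta,\Sigma)$. The marginal REVAR model $\mathcal M_{u,k}$ consists of all $h$ such that $\Sigma$ is positive definite, $\operatorname{rank}(\beta)\le d$, and

$$\operatorname{rank}(\beta,\Sigma\beta,\dots,\Sigma^{j-1}\beta)\le u+(j-1)k\quad\text{for all }j\ge1.$$

Equivalently, $\beta=\Phi\nu B$, where $\Phi$ has at most $u$ columns and $\operatorname{rank}(\Phi_0'\Sigma\Phi)\le k$. The REVAR model is $\mathcal M_{u,0}$ and the RRVAR model is $\mathcal M_{q,0}$. A point of $\mathcal M_{u,k}$ is *regular* if $\beta$ has rank $d$ and equality holds at two consecutive values of $j$.

**Proposition 4.** *Near a regular point, $\mathcal M_{u,k}$ is a smooth manifold of dimension*
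$$d(qp+u-d)+q(q+1)/2+k(q-k).$$
*Its codimension in the RRVAR model is*

$$c=c(u,k)=d(q-u)-k(q-k). \tag{9}$$

Thus allowing for $k$ omitted series adds $k(q-k)$ parameters to the REVAR model.

### 3.2 Quasi-maximum Likelihood Estimation

Let $\hat h=(\hat\beta,\hat\Sigma)$ be the least squares estimator, computed from centered data. Maximizing the Gaussian conditional likelihood is the same as minimizing

$$\mathcal F_T(h)=\log\frac{|\Sigma|}{|\hat\Sigma|}+\operatorname{tr}\!\big[\Sigma^{-1}\{\hat\Sigma+(\hat\beta-\beta)\hat\Gamma_{(p)}(\hat\beta-\beta)'\}\big]-q.$$

Let $\hat h_M$ and $\hat h_R$ be global minimizers over $\mathcal M_{u,k}$ and $\mathcal M_{q,0}$. They exist when $\hat\Sigma$ and $\hat\Gamma_{(p)}$ are positive definite, because both models are closed in the parameter space and $\mathcal F_T$ has compact sublevel sets. Supplement S6 gives a one-step estimator that is asymptotically equivalent to $\hat h_M$ and requires no numerical optimization.

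## 4 Asymptotic Properties

We use two assumptions.

**(A1)** The full system $w_t$ is a stationary VAR of finite order, with rank $d$ and envelope $\mathcal E$ of dimension at most $u$. Its errors $\tilde\varepsilon_t$ are i.i.d. with finite fourth moments, and $P_{\mathcal E}\tilde\varepsilon_t$ is independent of $Q_{\mathcal E}\tilde\varepsilon_t$.

**(A2)** We have $1\le k<d$, the matrix $\beta$ has rank $d$, and $y$ is regular for $(u,k)$.

The independence in (A1) is automatic for Gaussian errors. By Propositions 2 and 3, (A2) holds for almost every parameter value when $[a,b]$ contains two integers. The omitted series may enter the equations of the observed ones, and $p$ need not be the order of $w$.

Let $A$ and $A_\perp$ be basis matrices of $\mathcal B$ and $\mathcal B^\perp$. Define the asymptotic forecast risk $\mathcal R(\bar\beta)$ of an estimator $\bar\beta$ as the mean of the limiting distribution of
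$$T\operatorname{tr}\{\Sigma^{-1}(\bar\beta-\beta)\Gamma_{(p)}(\bar\beta-\beta)'\}.$$
Let $\omega$ be the smallest eigenvalue of $\operatorname{var}(w_t)$ on $\mathcal E^\perp$, let $\lambda$ be its largest eigenvalue on $\mathcal E$, and put $\tau=\omega/\lambda$.

**Proposition 5.** *Under (A1) and (A2), $\hat h_M$ and $\hat h_R$ are $\sqrt T$-consistent and asymptotically normal, and the following hold.*

*(a) $T\{\mathcal F_T(\hat h_M)-\mathcal F_T(\hat h_R)\}$ converges in distribution to $\chi^2_c$.*

*(b) $A'\Sigma^{-1}(\hat\beta_M-\hat\beta_R)=o_p(T^{-1/2})$, and*
$$\operatorname{avar}\{\sqrt T\operatorname{vec}(A_\perp'\hat\beta_R)\}-\operatorname{avar}\{\sqrt T\operatorname{vec}(A_\perp'\hat\beta_M)\}\ge0.$$
*This difference has rank $c$ if $\mathcal E(y)=\mathbb R^q$.*

*(c) The gain $g=\mathcal R(\hat\beta_R)-\mathcal R(\hat\beta_M)$ lies in $[0,c]$. It is positive if $c>0$ and $\mathcal E(y)=\mathbb R^q$. If $\tau>1$, then*
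$$g\ \ge\ c\,\frac{(\tau-1)^2}{1+(\tau-1)^2}.$$

The proof shows that estimating the space $\mathcal B$ contributes $d(q-d)$ to the risk of the RRVAR estimator. When the immaterial variation is large, the new estimator removes nearly $c$ of this amount. If $q$ is large relative to $u$, the ratio $c/\{d(q-d)\}$ is close to $1-k/d$. In this regime each omitted series costs about a fraction $1/d$ of the envelope gain, whereas a correctly specified REVAR fit to a generic margin gains nothing.

## 5 Selection of $u$ and $k$

With $d$ given, let $(\hat u,\hat k)$ minimize
$$\mathrm{BIC}(u',k')=T\min_{\mathcal M_{u',k'}}\mathcal F_T-c(u',k')\log T$$
over $0\le k'<d\le u'\le q$.

**Proposition 6.** *Suppose that (A1) holds, $1\le k<d\le u\le q$, the margin is generic, and $[a,b]$ contains at least three integers. Then $P\{(\hat u,\hat k)=(u,k)\}\to1$.*

Two integers are not always enough. For $d=3$ and $q=6$, the pairs $(u,k)=(4,1)$ and $(3,2)$ give the same model, namely $n_2\le5$.

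## 6 Numerical Illustration

Table 1 evaluates our conditions at the dimensions reported by Samadi and Herath (2023) for three data sets. Each data set is treated as the full system, from which $k\ge1$ series are removed. The entries come from (5) and (9); no simulation or refitting is involved.

**Table 1.** Numbers of omitted series for which the conditions hold.

| Data set | $(d,u,q+k)$ | Testable (Prop. 2) | Identified (Prop. 3) | BIC condition (Prop. 6) | $c$ when $k=1$ |
|---|---|---|---|---|---|
| NIPA | $(3,4,8)$ | $k=1$ | $k=1$ | $k=1$ | 3 |
| Price | $(13,14,20)$ | $k\le2$ | $k\le2$ | $k=1$ | 47 |
| 43 series | $(18,19,43)$ | $k\le11$ | $k\le8$ | $k\le6$ | 373 |

For a generic system of the last type, dropping one series raises the envelope dimension from 19 to 42. Yet 373 of the original 432 envelope restrictions can still be imposed.

## 7 Discussion

The envelope of a VAR depends on which series are included. Under marginalization it is replaced by a subspace of small defect, and the controllability indices give the exact trade-off between the dimension of that subspace and the number of omitted series.

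The estimate $\hat k$ needs careful interpretation, because condition (ii) also arises in other ways. Suppose that a process with envelope $\mathcal E$ has $k$ of its series rescaled by a diagonal matrix $\Lambda$, or contaminated with independent white noise, in which case put $\Lambda=I$. The new covariance matrix maps every vector of $\mathcal E$ that vanishes on those $k$ coordinates into $\Lambda\mathcal E$. Hence $\Lambda\mathcal E$ has defect at most $k$. The model $\mathcal M_{u,k}$ therefore accommodates these faults without knowing which series are affected, but it does not distinguish them from omission.

Our inference results take the rank as given and the dimensions as fixed, and they do not cover nonregular points. We have also not used the moving average structure of the margin, which may carry more information when the lag order of the full system is known.

## Supplementary Materials

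### S1 Two Lemmas

The first lemma uses only linear algebra. It applies to any symmetric matrix $M$ in place of $\Gamma_0$ and any subspace $\mathcal B$ of dimension $d$.

We use the following form of the theorem of Brunovský (1970). There are a basis $b_1,\dots,b_d$ of $\mathcal B$ and a matrix $N$ with $\operatorname{span}(N-M)\subseteq\mathcal B$ such that $N^{\kappa_i}b_i=0$ and the vectors $N^lb_i$, $0\le l<\kappa_i$, form a basis of $\mathcal K_q$. In particular,

$$n_j=\sum_{i=1}^d\min(\kappa_i,j). \tag{S1}$$

For $k<d$ and a set $J\subseteq\{1,\dots,d\}$ of size $d-k$, put
$$\mathcal S_0^J=\operatorname{span}\{N^lb_i:i\in J,\ l\ge0\},\qquad \mathcal S^J=\mathcal B+\mathcal S_0^J.$$
Then $M\mathcal S_0^J\subseteq\mathcal S^J$, and

$$\dim\mathcal S^J=k+\dim\mathcal S_0^J=k+\sum_{i\in J}\kappa_i,\qquad \mathcal B\cap\mathcal S_0^J=\operatorname{span}\{b_i:i\in J\}. \tag{S2}$$

**Lemma S1.** *Conditions (ii) and (iii) are equivalent, and they hold exactly when $u\ge u_k$. In the regular case, the subspace in (ii) is unique, has dimension $u$ and defect $k$, and is given by (7). Moreover, $\mathcal B+\mathcal S_0=\mathcal S$.*

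*Proof.* Let $\mathcal S$ satisfy (ii). Put $\mathcal S_1=\mathcal S$ and $\mathcal S_{i+1}=\mathcal S_i+M\mathcal S_i$. For $i\ge2$, the matrix $M$ induces a surjection from $\mathcal S_i/\mathcal S_{i-1}$ onto $\mathcal S_{i+1}/\mathcal S_i$. Every increment of $\dim\mathcal S_i$ is therefore at most $k$. Since $\mathcal K_j\subseteq\mathcal S_j$, condition (iii) follows.

Next assume (iii). If $k\ge d$, then $j=1$ gives $u\ge d=u_k$. If $k<d$, take $j=\kappa_{k+1}$. Then (S1) gives $n_j=u_k+(j-1)k$, so again $u\ge u_k$.

Finally, if $u\ge u_k$, then (ii) holds with $\mathcal S=\mathcal B$ when $k\ge d$, and with $\mathcal S=\mathcal S^J$, $J=\{k+1,\dots,d\}$, when $k<d$.

In the regular case,
$$u+jk=n_{j+1}\le\dim\mathcal S_{j+1}\le\dim\mathcal S+jk\le u+jk.$$
Hence $\dim\mathcal S=u$ and each of $\mathcal S_1,\dots,\mathcal S_j$ has defect $k$. Comparing dimensions gives $\mathcal S_j=\mathcal K_j$ and $\mathcal S_{j+1}=\mathcal K_{j+1}$. For $2\le i\le j$, the space $\{s\in\mathcal S_i:Ms\in\mathcal S_i\}$ contains $\mathcal S_{i-1}$ and has the same dimension, so the two are equal. Iterating from $i=j$ down to $i=2$ gives (7).

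The map $s\mapsto M^js$ sends $\mathcal B$ onto the $k$-dimensional quotient $\mathcal K_{j+1}/\mathcal K_j$, and it sends $\mathcal S_0$ into $\mathcal K_j$. Thus $\mathcal B\cap\mathcal S_0$ has codimension at least $k$ in $\mathcal B$. Since $\mathcal S_0$ has codimension $k$ in $\mathcal S$, we get $\mathcal B+\mathcal S_0=\mathcal S$. ∎

**Lemma S2.** *Let $y$ be a process with one-step predictor $m_t$. Suppose that $\mathcal B\subseteq\mathcal S$, $\mathcal S_0\subseteq\mathcal S$, $\Gamma_0\mathcal S_0\subseteq\mathcal S$ and $\dim\mathcal S-\dim\mathcal S_0=k$. Let $R$ be an orthonormal basis of $\mathcal S\cap\mathcal S_0^\perp$, and let $C$ be nonsingular. Then $y$ has a $k$-extension with the same rank, with envelope dimension at most $\dim\mathcal S$, and with one-step predictor $(m_t',(CR'm_t)')'$. The extension is a VAR($p$) if $y$ is one, and is Gaussian if $y$ is.*

*Proof.* Write $V=\Sigma_\infty$ in blocks relative to $(\mathcal S_0,\operatorname{span}(R),\mathcal S^\perp)$, omitting empty blocks. By (2), $V_{31}=0$. The Schur complement
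$$\Delta=V_{22}-V_{21}V_{11}^{-1}V_{12}-V_{23}V_{33}^{-1}V_{32}$$
is positive definite. Put

$$V_a=\begin{pmatrix}V_{11}&V_{12}&0\\V_{21}&V_{21}V_{11}^{-1}V_{12}+\Delta/2&0\\0&0&0\end{pmatrix},\qquad V_b=V-V_a.$$

Both matrices are positive semidefinite, with column spaces $\mathcal S$ and $\mathcal S_0^\perp$ respectively. Define

$$L_a=\begin{pmatrix}I\\CR'\end{pmatrix},\qquad L_b=\begin{pmatrix}I\\-(C')^{-1}R'\end{pmatrix},\qquad \tilde V=L_aV_aL_a'+L_bV_bL_b'.$$

For $s\in\mathcal S$ and $v\in\mathcal S_0^\perp$, we have $(L_as)'(L_bv)=s'v-s'RR'v=0$. The spaces $L_a\mathcal S$ and $L_b\mathcal S_0^\perp$ are thus orthogonal, and their dimensions sum to $q+k$. It follows that $\tilde V$ is positive definite and leaves $L_a\mathcal S$ invariant. Its upper left block is $V$.

Write $\tilde V_{yz},\tilde V_{zy},\tilde V_{zz}$ for its other blocks, and let $\varepsilon_t=y_t-m_t$. Let $\eta_t$ be Gaussian white noise, independent of $y$, with covariance $\tilde V_{zz}-\tilde V_{zy}V^{-1}\tilde V_{yz}$. Set

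$$\tilde\varepsilon_t=\begin{pmatrix}\varepsilon_t\\ \tilde V_{zy}V^{-1}\varepsilon_t+\eta_t\end{pmatrix},\qquad w_t=L_am_t+\tilde\varepsilon_t.$$

Then $\pi w_t=y_t$. The term $L_am_t$ lies in the closed linear span of the past of $w$, while $\tilde\varepsilon_t$ is uncorrelated with that past and has covariance $\tilde V$. Hence $\tilde\varepsilon_t$ is the innovation of $w$, and $\mathcal B(w)=L_a\mathcal B\subseteq L_a\mathcal S$. By (2), $\mathcal E(w)\subseteq L_a\mathcal S$. The last two assertions follow from the formula for $w_t$. ∎

### S2 Proof of Proposition 1

Assume (i), and put
$$\mathcal S=\pi\mathcal E(w),\qquad \mathcal U=\{s:(s',0')'\in\mathcal E(w)\}.$$
The autocovariances of $y$ are upper left blocks of those of $w$, so $\mathcal B(y)\subseteq\pi\mathcal B(w)\subseteq\mathcal S$. Also $\mathcal U\subseteq\mathcal S$ and $\dim\mathcal U\ge\dim\mathcal E(w)-k\ge\dim\mathcal S-k$. For $s\in\mathcal U$,
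$$\Gamma_0s=\pi\operatorname{var}(w_t)(s',0')'\in\mathcal S.$$
Hence the defect of $\mathcal S$ is at most $k$, which proves (ii).

Conversely, let $\mathcal S$ satisfy (ii) with defect $k_0\le k$. Apply Lemma S2 with $\mathcal S_0=\{s\in\mathcal S:\Gamma_0s\in\mathcal S\}$, and append $k-k_0$ independent Gaussian white noise series. This gives (i), with the stated additional properties. Lemma S1 gives the rest. ∎

### S3 Proof of Proposition 2

(a) Let $n_j^*$ be the right side of (6), with $n_0^*=0$. Every margin has rank at most $d$, so Proposition 1 gives $n_j\le n_j^*$.

We construct one parameter value at which equality holds. The sequence $n_j^*$ is concave, has first increment $d$, and is eventually equal to $q$. Hence
$$n_j^*=\sum_{i=1}^d\min(\kappa_i^*,j)$$
for positive integers $\kappa_i^*$ with sum $q$. Split the coordinates into groups of these sizes, and let the columns of $A$ be the indicators of the groups. Let $D$ be diagonal with distinct positive entries. By the Vandermonde determinant, $(A,DA,\dots,D^{j-1}A)$ has rank $n_j^*$.

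For small $\delta>0$, the Gaussian VAR $y_t=\delta AA'y_{t-1}+\varepsilon_t$ with error covariance $D$ is stationary. It has $n_j=n_j^*$, and $H=\operatorname{cov}(y_t,y_{t-1})$ has column space $\operatorname{span}(A)$. By Proposition 1 it has a $k$-extension that is a VAR(1) of rank $d$ with envelope dimension at most $u$. Enlarge that envelope to dimension $u$ by adding eigenvectors of the error covariance, and set any further lag coefficients to zero. This gives a parameter value in (3).

Changing the sign of a column does not affect the model, so we may take $(\Phi,\Phi_0)$ to have determinant one. The stationary parameter space is then a connected real-analytic manifold. Indeed, multiplying the $l$th lag block of $B$ by $t^l$, $0\le t\le1$, preserves stationarity and joins every point to the connected set $\{B=0\}$.

The entries of $(H,\Gamma_0H,\dots,\Gamma_0^{j-1}H)$ are real-analytic on this manifold. Some minor of order $n_j^*$ is nonzero at the point just constructed, and hence almost everywhere. The rank of this matrix is at most $n_j\le n_j^*$. This proves (6), and the case $j=1$ gives $\operatorname{rank}(H)=d$.

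(b) Every rank-$d$ process has $n_j\le\min(jd,q)$. The construction above with $u=q$ and $k=d$ attains this bound for all $j$. Hence (iii) excludes some process exactly when $u+(j-1)k<\min(jd,q)$ for some $j\ge1$. This is equivalent to $k<d$ and $a<j<b$. ∎

### S4 Proof of Proposition 3

(a) Lemma S1 gives the statements about $\mathcal S$. It also gives $R'\mathcal B=R'\mathcal S=\mathbb R^k$.

Let $w$ be an extension with envelope dimension at most $u$. By Section S2 and uniqueness, $\pi\mathcal E(w)=\mathcal S$. Since $\dim\mathcal S=u$, the envelope is the graph of a linear map $L:\mathcal S\to\mathbb R^k$. The kernel of $L$ is the space $\mathcal U$ of Section S2. It is contained in $\mathcal S_0$ and has dimension at least $u-k=\dim\mathcal S_0$. Therefore

$$\{s:(s',0')'\in\mathcal E(w)\}=\mathcal S_0, \tag{S3}$$

and $L=CR'$ on $\mathcal S$ for a nonsingular $C$. The one-step predictor of $w_t$ takes values in $\mathcal E(w)$, so the predictor of $z_t-CR'y_t$ is zero. This is (8). By Lemma S2, every nonsingular $C$ occurs.

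(b) By (6), $n_j=u+(j-1)k$ exactly when $a\le j\le b$. This proves the first assertion.

Suppose that the margin is not regular. We claim that

$$u_k+\kappa_k-\kappa_{k+1}\le u. \tag{S4}$$

This is clear if $\kappa_k=\kappa_{k+1}$. Otherwise take $j=\kappa_{k+1}$. By (S1), $n_j=u_k+(j-1)k$ and $n_{j+1}=u_k+jk$. As the margin is not regular, $u_k<u$. Then (6) gives $n_j=\min(jd,q)$ and $n_{j+1}=\min\{(j+1)d,q\}$. These differ by $k<d$, so $n_{j+1}=q$. Hence $\kappa_k=j+1$, and (S4) follows.

Apply Lemma S2 to $(\mathcal S_0^J,\mathcal S^J)$ for
$$J=\{k+1,k+2,\dots,d\}\quad\text{and}\quad J=\{k,k+2,\dots,d\}.$$
By (S2) and (S4), both extensions have envelope dimension at most $u$. In each of them, the coordinates of the predictor $CR'm_t$ span the linear functionals of $m_t\in\mathcal B$ that vanish on $\operatorname{span}\{b_i:i\in J\}$. The covariance matrix of $m_t$ is nonsingular on $\mathcal B$, so the two spans differ. ∎

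### S5 Proof of Proposition 4

Let $\mathcal I$ be the set of quadruples $(\mathcal S_0,\mathcal S,\beta,\Sigma)$ such that

- $\mathcal S_0\subset\mathcal S$ have dimensions $u-k$ and $u$;
- $\beta$ has rank $d$ and its columns lie in $\mathcal S$;
- $\Sigma$ is positive definite and $Q_{\mathcal S}\Sigma P_{\mathcal S_0}=0$.

This is a smooth fiber bundle over the manifold of flags $\mathcal S_0\subset\mathcal S$. Its dimension is
$$\{u(q-u)+k(u-k)\}+d(qp+u-d)+\{q(q+1)/2-(u-k)(q-u)\},$$
which simplifies to the stated value. Subtracting it from the RRVAR dimension $d(qp+q-d)+q(q+1)/2$ gives (9).

Let $h_0$ be regular at $j$ and $j+1$. For any $h$ near $h_0$, whether or not it belongs to the model, define a flag $\sigma(h)$ in three steps.

1. Let $\mathcal K$ be spanned by the leading $u+(j-1)k$ left singular vectors of $(\beta,\Sigma\beta,\dots,\Sigma^{j-1}\beta)$.
2. Let $\mathcal S$ be spanned by the eigenvectors for the $u$ smallest eigenvalues of $\sum_{l=0}^{j-1}\Sigma^lQ_{\mathcal K}\Sigma^l$.
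3. Let $\mathcal S_0$ be spanned by the eigenvectors for the $u-k$ smallest eigenvalues of the quadratic form $\|Q_{\mathcal S}\Sigma s\|^2$ on $\mathcal S$.

By Lemma S1, at $h_0$ each step separates the zero eigenvalues or singular values from the positive ones. Hence $\sigma$ is smooth near $h_0$.

Rank is lower semicontinuous, so all points of $\mathcal M_{u,k}$ near $h_0$ are regular with the same $j$. By Lemma S1, each has exactly one preimage in $\mathcal I$, namely $(\sigma(h),h)$. The projection from $\mathcal I$ to the parameter space therefore has a smooth local left inverse. It is thus a local embedding whose image is a neighborhood of $h_0$ in $\mathcal M_{u,k}$. ∎

### S6 Proof of Proposition 5

Under (A1) and (A2), $\operatorname{span}(\beta)=\mathcal B(y)=\pi\mathcal B(w)$, and the true value $h_0$ is a regular point. Write $\beta=AB$ with $B\Gamma_{(p)}B'=I_d$, and put $f_t=Bx_t$.

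**Step 1: reduction to projections.** We have

$$\sqrt T(\hat h-h_0)=T^{-1/2}\sum_t\big(e_tx_t'\Gamma_{(p)}^{-1},\ e_te_t'-\Sigma\big)+o_p(1). \tag{S5}$$

The sample autocovariances of a stationary VAR with i.i.d. errors and finite fourth moments are jointly asymptotically normal (Hannan, 1970, Chapter IV). Hence (S5) converges to a centered Gaussian limit $\xi$.

Give the parameter space the inner product associated with
$$\|(\dot\beta,\dot\Sigma)\|^2=\operatorname{tr}(\Sigma^{-1}\dot\beta\Gamma_{(p)}\dot\beta')+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.$$
Let $\Pi$ denote orthogonal projection in this inner product. Let $\mathbb T\subseteq\mathbb T_R$ be the tangent spaces of the two models at $h_0$.

Since $\mathcal F_T(\hat h_M)\le\mathcal F_T(h_0)=O_p(T^{-1})$, we have $\hat h_M-h_0=O_p(T^{-1/2})$. On this scale, $\mathcal F_T(h)=\|h-\hat h\|^2+o_p(T^{-1})$ uniformly, and the model lies within $O(T^{-1})$ of its tangent plane. As in Shapiro (1986), it follows that
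$$\sqrt T(\hat h_M-h_0)=\Pi_{\mathbb T}\sqrt T(\hat h-h_0)+o_p(1).$$
The same holds for $\hat h_R$ with $\mathbb T_R$. Let $\mathbb N=\mathbb T_R\cap\mathbb T^\perp$, which has dimension $c$. The statistic in (a) then converges to $\|\Pi_{\mathbb N}\xi\|^2$.

**Step 2: the space $\mathbb N$.** The space $\mathbb T_R$ is the orthogonal sum of
$$\mathbb H=\{(A\dot B,0)\},\qquad \mathbb G=\{(\Sigma YB,0):A'Y=0\},\qquad \{(0,\dot\Sigma)\}.$$
The space $\mathbb T$ contains

- the space $\mathbb H$;
- all $(\dot AB,0)$ with $\operatorname{span}(\dot A)\subseteq\mathcal S$;
- all $(0,\dot\Sigma)$ with $Q_{\mathcal S}\dot\Sigma P_{\mathcal S_0}=0$.

Every $n\in\mathbb N$ therefore has the form
$$n=\big(\Sigma YB,\ \Sigma(Z+Z')\Sigma\big),\qquad Y=Q_{\mathcal S}Y,\qquad Z=Q_{\mathcal S}ZP_{\mathcal S_0}.$$
Since $P_{\mathcal S_0}\Sigma Q_{\mathcal S}=0$, we have $Z\Sigma Z=0$ and $\operatorname{tr}(Z\Sigma)=0$. Consequently,

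$$\langle n,(\dot\beta,\dot\Sigma)\rangle=\operatorname{tr}(Y'\dot\beta\Gamma_{(p)}B')+\operatorname{tr}(Z'\dot\Sigma),\qquad \|n\|^2=\operatorname{tr}(Y'\Sigma Y)+\operatorname{tr}(Z'\Sigma Z\Sigma). \tag{S6}$$

The model is invariant under $(\beta,\Sigma)\mapsto(O\beta,O\Sigma O')$ for orthogonal $O$. Thus $\mathbb T$ also contains $(W\beta,W\Sigma-\Sigma W)$ for every skew-symmetric $W$. By (S6), orthogonality to these vectors means that $YA'+Z\Sigma-\Sigma Z$ is symmetric. Relative to $(\mathcal S_0,\operatorname{span}(R),\mathcal S^\perp)$, each of its three terms is strictly block lower triangular. Hence

$$\Sigma Z-Z\Sigma=YA'. \tag{S7}$$

**Step 3: the law of $\xi$ on $\mathbb G+\mathbb N$.** Write $e_t=\varepsilon_t+\mu_t$, where $\varepsilon_t=\pi\tilde\varepsilon_t$. The term $\mu_t$ is a function of the past of $w$, takes values in $\mathcal B$, and satisfies $E(\mu_tf_t')=E(e_tf_t')=0$.

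Put $v_t=Q_{\mathcal S}e_t=Q_{\mathcal S}\varepsilon_t$. Because $\mathcal S=\pi\mathcal E$, this is a linear function of $Q_{\mathcal E}\tilde\varepsilon_t$. By (S3), $P_{\mathcal S_0}e_t$ is a function of $P_{\mathcal E}\tilde\varepsilon_t$ and the past. So by (A1), $v_t$ is jointly independent of $P_{\mathcal S_0}e_t$ and the past.

Take $n\in\mathbb N$ and $r=(\Sigma Y_1B,0)\in\mathbb G$. Their inner products with the summands in (S5) are
$$\zeta_t(n)=v_t'(Yf_t+Ze_t),\qquad \zeta_t(r)=\varepsilon_t'Y_1f_t.$$
Both are stationary, ergodic, square-integrable martingale differences for the filtration of $w$. The independence just noted, together with $E(f_tf_t')=I$ and $E(e_tf_t')=0$, gives
$$E\zeta_t(n)^2=\operatorname{tr}(Y'\Sigma Y)+\operatorname{tr}(Z'\Sigma Z\Sigma)=\|n\|^2,\qquad E\zeta_t(r)^2=\operatorname{tr}(Y_1'\Sigma Y_1)=\|r\|^2.$$

The cross moment is $\zeta_t(r)$ times the sum of $v_t'Yf_t$, $v_t'Z\varepsilon_t$ and $v_t'Z\mu_t$, in expectation. The first product has mean $\operatorname{tr}(Y_1'\Sigma Y)=\langle r,n\rangle$. The second has mean zero because $f_t$ is centered and independent of $\tilde\varepsilon_t$. The third has mean zero because $E(\mu_tf_t')=0$.

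By the martingale central limit theorem (Billingsley, 1961), the component of $\xi$ in $\mathbb G+\mathbb N$ is standard normal on that space. This proves (a).

**Step 4: the gain.** The limits of the two estimators differ by $\Pi_{\mathbb N}\xi$. Its coefficient part has the form $\Sigma YB$ with $A'Y=0$. This gives the first statement in (b), and shows that the two estimators have the same $\mathbb H$ component.

Their $\mathbb G$ components are $\Pi_{\mathbb G}\xi$ and $\Pi_{\mathbb G}(I-\Pi_{\mathbb N})\xi$. By Step 3, these have covariance operators
$$\Pi_{\mathbb G}\quad\text{and}\quad\Pi_{\mathbb G}-\Pi_{\mathbb G}\Pi_{\mathbb N}\Pi_{\mathbb G}.$$
The first has trace $d(q-d)$. The map $\dot\beta\mapsto A_\perp'\dot\beta$ vanishes on $\mathbb H$ and is injective on $\mathbb G$. This gives the ordering in (b).

Suppose that $\mathcal E(y)=\mathbb R^q$ and that $n\in\mathbb N$ has $Y=0$. By (S7), $Z'$ commutes with $\Sigma$. Since $Z'A=0$, it annihilates every $\Sigma^lA$, and so $Z=0$. Thus $\Pi_{\mathbb G}$ is injective on $\mathbb N$, and the difference in (b) has rank $c$.

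For an orthonormal basis of $\mathbb N$ with corresponding matrices $(Y_i,Z_i)$,

$$g=\operatorname{tr}(\Pi_{\mathbb G}\Pi_{\mathbb N})=\sum_{i=1}^c\operatorname{tr}(Y_i'\Sigma Y_i). \tag{S8}$$

By (S6), each term lies in $[0,1]$. We have just shown that each is positive when $\mathcal E(y)=\mathbb R^q$.

Finally, let $\tau>1$. Let $\Sigma_1$ and $\Sigma_3$ be the compressions of $\Sigma$ to $\mathcal S_0$ and $\mathcal S^\perp$. We have three bounds.

- $\Sigma_3\ge\omega I$, by (2) and because $\mathcal S^\perp\times\{0\}\subseteq\mathcal E^\perp$.
- $\Sigma_1\le\lambda I$, by (S3) and because $\Sigma\le\Gamma_0$.
- $AA'=\operatorname{var}(\beta x_t)\le\lambda I$, because $\beta x_t$ is the linear projection of $\pi P_{\mathcal E}w_t$ on $x_t$.

Put $X=\Sigma_3^{1/2}Z$. The $(3,1)$ block of (S7) gives
$$\Sigma_3X-X\Sigma_1=\Sigma_3^{1/2}YA'P_{\mathcal S_0}.$$
Taking Frobenius norms, $(\omega-\lambda)^2\|X\|_F^2\le\lambda\operatorname{tr}(Y'\Sigma Y)$. Therefore
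$$\operatorname{tr}(Z'\Sigma Z\Sigma)\le\lambda\|X\|_F^2\le(\tau-1)^{-2}\operatorname{tr}(Y'\Sigma Y).$$
By (S6), every term of (S8) is at least $\{1+(\tau-1)^{-2}\}^{-1}$. This proves (c). ∎

**One-step estimator.** Compute the flag $(\hat{\mathcal S}_0,\hat{\mathcal S})=\sigma(\hat h)$ of Section S5. For a generic margin, any $j$ with $j,j+1\in[a,b]$ may be used. Let $\check\beta$ be the best rank-$d$ approximation of $P_{\hat{\mathcal S}}\hat\beta$, and put
$$\check\Sigma=\hat\Sigma-Q_{\hat{\mathcal S}}\hat\Sigma P_{\hat{\mathcal S}_0}-P_{\hat{\mathcal S}_0}\hat\Sigma Q_{\hat{\mathcal S}}.$$
Near $h_0$, the map $\hat h\mapsto\check h$ is smooth, takes values in the model, and fixes $h_0$. Hence $\check h$ is $\sqrt T$-consistent, and $(I-\Pi_{\mathbb T})(\check h-h_0)=O_p(T^{-1})$. Let $\check\Pi$ be the projection onto the tangent space at $\check h$, in the estimated inner product. Then $\check\Pi\to\Pi_{\mathbb T}$ in probability, and
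$$\check h+\check\Pi(\hat h-\check h)=h_0+\Pi_{\mathbb T}(\hat h-h_0)+o_p(T^{-1/2})=\hat h_M+o_p(T^{-1/2}).$$

### S7 Proof of Proposition 6

If $h_0\in\mathcal M_{u',k'}$, the first term of BIC is at most $T\mathcal F_T(h_0)=O_p(1)$. Otherwise it exceeds a positive multiple of $T$ with probability tending to one, because the model is closed. It therefore suffices to show that $(u,k)$ uniquely maximizes $c(u',k')$ among the models containing $h_0$.

By Lemma S1, these are the models with $u'\ge u_{k'}$. The function $c$ is strictly decreasing in $u'$. Using (4) and $\sum_i\kappa_i=q$, we find

$$c(u_{k'},k')=\sum_{i\le k'<l}(\kappa_i-\kappa_l-1). \tag{S9}$$

By (6) and the assumption on $[a,b]$, we have $u_k=u$, and at least two increments of $n_j$ equal $k$. Also, at most one increment lies strictly between $k$ and $d$, and at most one lies strictly between $0$ and $k$. By the definition of the indices, this means that
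$$\kappa_k-\kappa_{k+1}\ge2,\qquad \kappa_{k+1}-\kappa_d\le1,\qquad \kappa_1-\kappa_k\le1.$$
For $i<l$, the quantity $\kappa_i-\kappa_l-1$ is thus positive exactly when $i\le k<l$. The sum (S9) consists of all the positive terms when $k'=k$. For any other $k'$ it omits the positive term with $(i,l)=(k,k+1)$, so it is strictly smaller. ∎
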